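# A Validity Window for the Synthetic Control Conformal Test with Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic control weights shared by $K$ outcomes can balance their average, their concatenation, or a mixture that puts weight $\lambda$ on the concatenated mean squared imbalance. We ask which choices give a valid conformal test as $K$ grows with the numbers of units and periods fixed. We use a factor model with convex oracle weights, factors that survive averaging, and independent sub-Gaussian errors that have bounded densities and are identically distributed over time. Among deterministic $\lambda$ and $L_q$ statistics with $1\le q<\infty$, the test has the correct limiting size if and only if $q=2$ and $K^{-1}\ll\lambda\ll K^{-1/2}$. Every other choice, including the average and the concatenated weights, has worst-case limiting size at least one half. With symmetric errors, only $\lambda\ll K^{-1/2}$ is needed. Inside the window, a variant of the test works at any level and detects bounded effects at the optimal rate.

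*Key words:* synthetic control method, multiple outcomes, conformal inference, linear factor model

*JEL classification codes:* C12, C21, C23.

## 1 Introduction

The synthetic control method (SCM) compares one treated unit with a weighted average of donor units (Abadie, Diamond and Hainmueller, 2010). Sun, Ben-Michael and Feller (2023), henceforth SBF, study weights shared by $K$ outcomes. Under a factor model, they bound the bias of *average* weights by $O(K^{-1/2})$, even in a short panel. Their bound for *concatenated* weights does not vanish. They also trace an imbalance frontier between the two.

For inference, SBF adapt the conformal test of Chernozhukov, Wüthrich and Zhu (2021). The test sums $q$th powers of absolute residuals across outcomes and ranks the post-treatment period among all periods. SBF use $q=1$ and report $p$-values along the frontier. As they note, their justification leaves the setting of the bias bounds. It lets the numbers of units and periods grow, and it requires residuals uncorrelated with donor outcomes. The oracle residuals of the factor model do not have that property.

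This paper asks whether adding outcomes can make the test valid in the factor model itself, and at which points of the frontier. We hold the numbers of units and periods fixed. The factors are deterministic and may trend, and treatment need not be randomly assigned.

The bias bounds suggest that the average weights should work and the concatenated weights should not. Under the assumptions of Section 2, both fail. The valid choices form a window strictly between them, and the window exists only for $q=2$. Near the concatenated end, the bias accumulates over outcomes faster than the noise does. Near the average end, the weights keep responding to noise however many outcomes there are, and skewed errors turn this into false rejections. The second failure disappears when errors are symmetric.

We also bound the size error inside the window for every $K$. Finally, we show that multiple outcomes can remove the conformal test's lower limit of $1/T$ on $p$-values in a panel with $T$ periods.

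**Related literature.** Chernozhukov et al. (2021) prove exact validity for data that are exchangeable over time, and approximate validity in long panels. Liu and Xu (2026) instead use exchangeability of units, and report undercoverage of the time-permutation test when factors drift. Spruk (2026) obtains finite-sample statements from a time split and an explicit bias class. Tian, Lee and Panchenko (2023) study the concatenated weights. To our knowledge, no earlier result gives the size of the multiple-outcome conformal test in a short panel with deterministic factors.

Several ingredients have precedents. Ferman and Pinto (2021) show that noisy donors bias SCM weights through an implicit ridge penalty. Arkhangelsky et al. (2021) and Hirshberg (2021) use ridge penalties to make weights concentrate around deterministic values. The failure of $q=1$ resembles the failure of Glejser's heteroskedasticity test under skewness (Godfrey, 1996). We assess size along sequences of models, as in Andrews and Guggenberger (2010).

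## 2 Preliminaries

We observe $Y_{itk}$ for units $i\le N$, periods $t\le T=T_0+1$ and outcomes $k\le K$, with $T\ge3$. Unit 1 is treated in period $T$, with effects $\tau\in\mathbb R^K$. Weights $\gamma=(\gamma_2,\dots,\gamma_N)$ lie in the simplex $\mathcal C$.

**Assumption 1 (Factor model).** The untreated outcomes are
$$Y_{itk}(0)=\alpha_{ik}+\beta_{tk}+\phi_i'\mu_{tk}+\varepsilon_{itk},$$
where $\phi_i,\mu_{tk}\in\mathbb R^r$ and only the errors are random. Some *oracle weights* $\gamma^*\in\mathcal C$ satisfy $\phi_1=\sum_i\gamma_i^*\phi_i$.

**Assumption 2 (Errors).** The $\varepsilon_{itk}$ are independent, mean zero and sub-Gaussian with scale $\sigma$, and have densities bounded by $b$. Their laws may depend on $(i,k)$ but not on $t$.

**Assumption 3 (Signal in the average).** We have $|\mu_{tk}|\le M$. The covariance matrix of $\bar\mu_t=K^{-1}\sum_k\mu_{tk}$ over $t=1,\dots,T_0$ has smallest eigenvalue at least $\xi>0$.

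These follow SBF, with two additions: bounded densities, and identical error laws over time, which motivate permuting periods. We state the signal condition for centered factors. As in SBF, there is no condition on the strength of the loadings.

A *design* is a sequence of models, indexed by $K$, that satisfy Assumptions 1–3 with fixed $(N,T,r,\sigma,b,M,\xi)$. A limit that holds in every design therefore holds uniformly over models with given constants.

To test $H_0:\tau=\tau_0$, subtract $\tau_0$ from the treated unit's last outcomes. A dot denotes de-meaning over all $T$ periods. (Using only pre-treatment means would give period $T$ a larger residual variance even at the oracle weights.) Define the residuals $\hat u_{tk}(\gamma)=\dot Y_{1tk}-\sum_i\gamma_i\dot Y_{itk}$ and the squared imbalances
$$Q^{avg}(\gamma)=\frac1T\sum_t\Big(\frac1K\sum_k\hat u_{tk}(\gamma)\Big)^2,\qquad Q^{cat}(\gamma)=\frac1{TK}\sum_{t,k}\hat u_{tk}(\gamma)^2 .$$
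We index the frontier by $\lambda\in[0,1]$:
$$\hat\gamma\in\arg\min_{\gamma\in\mathcal C}\ (1-\lambda)Q^{avg}(\gamma)+\lambda Q^{cat}(\gamma).\tag{1}$$
Ties are broken by smallest Euclidean norm. The average weights have $\lambda=0$ and the concatenated weights have $\lambda=1$. The test computes
$$S_t=\sum_k|\hat u_{tk}(\hat\gamma)|^q,\qquad \hat p=\frac{1+\#\{t\le T_0:S_t\ge S_T\}}{T},$$
and rejects when $\hat p\le\alpha$. Its nominal size is $\alpha_T=\lfloor\alpha T\rfloor/T$.

## 3 Testing with Many Outcomes: Size

### 3.1 Sources of distortion

Let $\delta(\gamma)=\phi_1-\sum_i\gamma_i\phi_i$ be the imbalance in loadings. Under the null,
$$\hat u_{tk}(\gamma)=\delta(\gamma)'\dot\mu_{tk}+u_{tk}(\gamma),\qquad u_{tk}(\gamma)=\dot\varepsilon_{1tk}-\sum_i\gamma_i\dot\varepsilon_{itk}.$$
For fixed weights, the noise in $S_t$ is exchangeable over time and has order $\sqrt K$. Informally, three things can disturb the ranking of periods.

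First, the imbalance can have order $\sqrt\lambda$, so squared bias adds a term of order $K\lambda$ to $S_t$. This is negligible only if $\sqrt K\lambda\to0$.

Second, $Q^{cat}$ supplies a ridge penalty of order $\lambda$, while the noise in $Q^{avg}$ has order $1/K$. Unless $K\lambda\to\infty$, the weights can select donors by their averaged errors. Under skewness, a donor with a large averaged error in period $T$ also tends to have large squared errors in that period.

Third, the derivative of $E|u+s|^q$ at $s=0$ vanishes for every mean-zero $u$ only when $q=2$. For other $q$, the bias can enter $S_t$ at first order.

### 3.2 Main result: The validity window

**Theorem 1.** *Fix $T\ge3$, $q\in[1,\infty)$, $\alpha\in(0,1)$ and a deterministic sequence $\lambda=\lambda_K\in[0,1]$. Suppose $H_0$ holds and let $K\to\infty$.*

*(i) If $q=2$, $K\lambda\to\infty$ and $\sqrt K\lambda\to0$, then $P(\hat p\le\alpha)\to\alpha_T$ in every design. If any of these three conditions fails, then for each $\eta>0$ some design has $\limsup P(\hat p=1/T)\ge\frac12-\eta$.*

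*(ii) If $\sqrt K\lambda\to0$, then $P(\hat p\le\alpha)\to\alpha_T$ in every design with symmetric errors. Otherwise, for each $\eta>0$ some design with Gaussian errors has $\limsup P(\hat p=1/T)\ge1-\eta$.*

Table 1 summarizes what the proof establishes.

| | Symmetric errors, any $q$ | General errors, $q=2$ | General errors, $q\ne2$ |
|---|---|---|---|
| $K\lambda$ bounded (includes average) | $\alpha_T$ | $\ge1/2$ | $\ge1/2$ |
| $K^{-1}\ll\lambda\ll K^{-1/2}$ | $\alpha_T$ | $\alpha_T$ | $1$ |
| $\lambda\gtrsim K^{-1/2}$ (includes concatenated) | $1$ | $1$ | $1$ |

*Table 1: Limiting size for $\alpha\ge1/T$, in the worst case over designs.*

Every counterexample has one factor, and its outcomes are repeated measurements of the same model component. This is the case most favorable to averaging. The worst case ranges over the number of donors and the error scales, and it allows loadings that shrink with $K$.

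Inside the window we have a bound for each $K$.

**Proposition 1.** *Under Assumptions 1–3 and $H_0$, with $q=2$, $K\ge2$ and $\lambda\in(0,1]$,*
$$|P(\hat p\le\alpha)-\alpha_T|\le C(\log K)^{3/2}\Big(\sqrt K\lambda+\frac1{\sqrt{K\lambda}}\Big),$$
*where $C$ depends only on $(N,T,r,\sigma,b,M,\xi)$.*

### 3.3 Combined weights

SBF parametrize the frontier by minimizing $\nu\sqrt{Q^{avg}}+(1-\nu)\sqrt{Q^{cat}}$. Their heuristic sets $\nu=(Q^{avg}/Q^{cat})^{1/4}$, evaluated at the concatenated weights. These choices can fail without skewness or shrinking loadings.

**Proposition 2.** *Fix $T\ge3$ and $\nu_0<1$. There is a model with two donors, standard normal errors and parameters that do not change with $K$, in which $P(\hat p=1/T)\to1$ under $H_0$. This holds for every $q\in[1,\infty)$, for every $\nu\le\nu_0$, and for the heuristic $\nu$.*

## 4 Testing with Many Outcomes: Power

### 4.1 A test at any level

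The conformal $p$-value is never below $1/T$. With eight pre-treatment periods and one post-treatment period, it cannot reject at the 10% level. Independence across outcomes suggests permuting the periods separately within each outcome. We use the mean and variance of that permutation distribution.

Fit the weights (1) on the pre-treatment periods alone, so that they do not depend on $\tau$. Form the residuals $\hat u_{tk}$ as before, and set
$$D_{tk}=\hat u_{tk}^2-\frac1T\sum_s\hat u_{sk}^2,\qquad z=\frac{\sum_kD_{Tk}}{\big(T^{-1}\sum_{t,k}D_{tk}^2\big)^{1/2}} .$$
The test rejects when $z$ exceeds the upper $\alpha$ quantile of the standard normal law.

**Theorem 2.** *Suppose $K\lambda\to\infty$ and $\sqrt K\lambda\to0$. Consider any design in which the entries of $\theta=\tau-\tau_0$ are uniformly bounded.*

*(i) If $|\theta|^2=O(\sqrt K)$, then*
$$z-\frac{(T-1)(T-2)}{T^2}\,\frac{|\theta|^2}{\omega_K}\ \Rightarrow\ N(0,1),$$
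*where $\omega_K\asymp\sqrt K$ is deterministic. In particular, the limiting size is $\alpha$.*

*(ii) If $|\theta|^2/\sqrt K\to\infty$, then $z\to\infty$ in probability.*

*(iii) If the errors are Gaussian with variances that do not depend on $k$, then $\omega_K$ is no larger than for the same statistic computed with any oracle weights.*

Thus effects of a common magnitude $\rho\gg K^{-1/4}$ are detected whatever their signs. No test can improve this rate, by a standard argument (Ingster and Suslina, 2003). Suppose the errors are standard normal and all model components are known, and draw $\theta$ uniformly from $\{\pm\rho\}^K$. The chi-square divergence from the null is $\cosh(\rho^2)^K-1$, which vanishes when $\rho\ll K^{-1/4}$.

### 4.2 Recommendations for Empirical Practice

**Use squared residuals.** Under our assumptions, the choice $q=1$ is justified for symmetric errors and $\lambda\ll K^{-1/2}$. No deterministic $\lambda$ justifies it in general.

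**Let the mixture depend on the number of outcomes.** The choice $\lambda=K^{-2/3}$ balances the two terms in Proposition 1, giving a size error of at most order $K^{-1/6}$ up to logarithms. We do not claim that this rate is sharp.

**Be cautious with few outcomes.** The guarantees concern large $K$. They neither confirm nor overturn SBF's analysis of the Flint water crisis, which has four outcomes.

## 5 Conclusion

A small bias bound does not by itself make the conformal test valid. Under Assumptions 1–3, the weights must be close enough to the average weights to control bias. They must also be far enough away to stop responding to noise, unless the errors are symmetric. Theorem 1 locates both edges exactly. We have not treated $q=\infty$, serially dependent errors, growing donor pools, or standardization by estimated scales.

---

# Appendix

## A Auxiliary lemmas

Assumptions 1–3 and $H_0$ hold unless stated otherwise. Constants $c,C>0$ depend only on the design constants and $q$.

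Write $x=(1,-\gamma')'$ and $\varepsilon_{tk}=(\varepsilon_{itk})_{i\le N}$, so that $u_{tk}(\gamma)=x'\dot\varepsilon_{tk}$. Let $\kappa=1-1/T$, $\hat\delta=\delta(\hat\gamma)$, $Z_t=K^{-1/2}\sum_k\varepsilon_{tk}$ and $Z=(Z_1,\dots,Z_T)$. The average residual variance is
$$v(\gamma)=\frac1K\sum_kE\,u_{tk}(\gamma)^2=\kappa\Big(v_1+\sum_iv_i\gamma_i^2\Big),$$
where $v_i=K^{-1}\sum_k\operatorname{Var}\varepsilon_{itk}$. Bounded densities and sub-Gaussian tails give $c\le v_i\le C$. Expanding the square,
$$\sum_k\hat u_{tk}(\gamma)^2=K\delta'B_t\delta+2\sqrt K\,\delta'U_tx+Kv(\gamma)+\sqrt K\,x'W_tx,\tag{2}$$
where $\delta=\delta(\gamma)$ and
$$B_t=\frac1K\sum_k\dot\mu_{tk}\dot\mu_{tk}',\quad U_t=\frac1{\sqrt K}\sum_k\dot\mu_{tk}\dot\varepsilon_{tk}',\quad W_t=\frac1{\sqrt K}\sum_k\big(\dot\varepsilon_{tk}\dot\varepsilon_{tk}'-E\dot\varepsilon_{tk}\dot\varepsilon_{tk}'\big).$$
Put $\zeta=1+\max_t(|\dot Z_t|+\|U_t\|+\|W_t\|)$. Then $\zeta=O_p(1)$. By Bernstein's inequality, $\zeta\le C\sqrt{\log K}$ with probability at least $1-1/K$.

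Let $A=T^{-1}\sum_t\dot{\bar\mu}_t\dot{\bar\mu}_t'$ and $B=T^{-1}\sum_tB_t$. Assumption 3 and Jensen's inequality give $cI\preceq A\preceq B\preceq CI$. We can write
$$\begin{aligned}Q^{avg}&=\delta'A\delta+2K^{-1/2}\delta'U_0x+K^{-1}x'W_0x,\\ Q^{cat}&=\delta'B\delta+v(\gamma)+2K^{-1/2}\delta'\bar Ux+K^{-1/2}x'\bar Wx.\end{aligned}\tag{3}$$
Here $\bar U$ and $\bar W$ are time averages, $\|U_0\|\le C\zeta$ and $\|W_0\|\le\zeta^2$. For $\lambda>0$, let $\gamma^\circ$ be the minimizer over $\mathcal C$ of the deterministic function
$$J(\gamma)=\delta'\{(1-\lambda)A+\lambda B\}\delta+\lambda v(\gamma).$$

### A.1 Bounds for the weights

**Lemma 1.**

*(i) $|\hat\delta|\le C\zeta(K^{-1/2}+\sqrt\lambda)$.*

*(ii) If $K\lambda\ge1$, then $|\hat\gamma-\gamma^\circ|\le C\zeta^2(K\lambda)^{-1/2}$ and $v(\gamma^\circ)\le v(\gamma^*)$.*

*(iii) There is a measurable function $\tilde\gamma$ of $Z$ with $|\hat\gamma-\tilde\gamma|=O_p(K^{-1/2})$.*

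*Proof.* (i) Since $Q^{avg}\le Q^{cat}$, comparing the objective (1) at $\hat\gamma$ and $\gamma^*$ gives $Q^{avg}(\hat\gamma)\le C\zeta^2(K^{-1}+\lambda)$. The triangle inequality gives $c|\hat\delta|\le Q^{avg}(\hat\gamma)^{1/2}+C\zeta K^{-1/2}$.

(ii) The inequality $J(\gamma^\circ)\le J(\gamma^*)=\lambda v(\gamma^*)$ gives $v(\gamma^\circ)\le v(\gamma^*)$ and $|\delta(\gamma^\circ)|\le C\sqrt\lambda$. Let $a=|\hat\delta-\delta(\gamma^\circ)|$ and $d=|\hat\gamma-\gamma^\circ|$. Since $J$ is quadratic and $\mathcal C$ is convex,
$$J(\hat\gamma)-J(\gamma^\circ)\ge c(a^2+\lambda d^2).$$
By optimality of $\hat\gamma$, the left side is at most the change in the random terms of (3) between the two points. That change is at most
$$\frac{C\zeta}{\sqrt K}\big(a+\sqrt\lambda\,d\big)+\frac{C\zeta^2d}K+\frac{C\zeta\lambda d}{\sqrt K}\ \le\ \frac{C\zeta^2}{\sqrt K}\big(a+\sqrt\lambda\,d\big),$$
using $K^{-1}\le\lambda\le1$. Hence $a+\sqrt\lambda\,d\le C\zeta^2K^{-1/2}$.

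(iii) The function $Q^{avg}$ depends on the errors only through $Z$. If $\lambda=0$, take $\tilde\gamma=\hat\gamma$. Otherwise let $\tilde\gamma$ minimize $(1-\lambda)Q^{avg}+\lambda\{\delta'B\delta+v(\gamma)\}$, and define $a,d$ with $\tilde\gamma$ in place of $\gamma^\circ$. The same comparison gives
$$c\lambda(a^2+d^2)\le C\lambda\zeta K^{-1/2}\{a+(1+|\hat\delta|)d\}.$$
Cancel $\lambda$ and apply (i). ∎

### A.2 Expansion of the test statistic

Treating $\delta\in\mathbb R^r$ as a free argument, define
$$\Psi_t(\gamma,\delta)=\frac1K\sum_kE|u_{tk}(\gamma)+\delta'\dot\mu_{tk}|^q,$$
$$G_t(\gamma,\delta)=\frac1{\sqrt K}\sum_k|u_{tk}(\gamma)+\delta'\dot\mu_{tk}|^q-\sqrt K\,\Psi_t(\gamma,\delta).$$
Then
$$K^{-1/2}S_t=\sqrt K\,\Psi_t(\hat\gamma,\hat\delta)+G_t(\hat\gamma,\hat\delta),\tag{4}$$
and $\Psi_t(\gamma,0)$ does not depend on $t$. We abbreviate $G_t(\gamma,0)$ to $G_t(\gamma)$.

**Lemma 2.**

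*(i) For $\delta$ in a bounded set, $\sup|G_t|=O_p(1)$ and $G_t$ is asymptotically equicontinuous.*

*(ii) The map $s\mapsto E|u_{tk}(\gamma)+s|^q$ has a Lipschitz derivative on bounded sets, uniformly in $k$ and $\gamma$. If $q=2$ or the errors are symmetric, then $|\Psi_t(\gamma,\delta)-\Psi_t(\gamma,0)|\le C|\delta|^2$ for $|\delta|\le1$.*

*(iii) For deterministic $\gamma$, the $G_t(\gamma)$ are exchangeable and almost surely distinct. For $t<T$ and $\eta>0$,*
$$P\big(|G_T(\gamma)-G_t(\gamma)|\le\eta\big)\le C(\eta+K^{-1/2}).$$

*Proof.* (i) Each summand is Lipschitz in $(\gamma,\delta)$, with a random constant whose moments of every order are bounded. By Rosenthal's inequality, an increment of $G_t$ over a distance $h$ has $p$th moment at most $C_ph^p$. Apply Kolmogorov's continuity criterion with $p>N+r$.

(ii) The variable $u_{tk}(\gamma)$ contains the independent term $\kappa\varepsilon_{1tk}$, so its density is bounded. For $q=1$, the second derivative is twice that density at $-s$, almost everywhere. For $q>1$ it is $q(q-1)E|u_{tk}+s|^{q-2}$. This is bounded by the density bound when $q<2$ and by the moment bounds when $q\ge2$. The first derivative vanishes at zero if $q=2$ or the errors are symmetric.

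(iii) Exchangeability follows from Assumption 2. Given all other errors, $(u_{Tk},u_{tk})$ is an affine image of $(\varepsilon_{1Tk},\varepsilon_{1tk})$ with determinant $1-2/T>0$. The pair therefore has a bounded joint density, and $|u_{Tk}|^q-|u_{tk}|^q$ has no atoms.

The pair lies in a fixed square with probability at least $3/4$. Within that square, the set $\{||y|^q-|y'|^q|\le\eta\}$ has area tending to zero with $\eta$. Hence the mean-zero variable $|u_{Tk}|^q-|u_{tk}|^q$ has variance at least $c$. The Berry–Esseen theorem gives the bound. ∎

**Lemma 3.** *Suppose the errors are symmetric. Fix $\gamma$ and a bounded Lipschitz function $h$, and let $G=(G_t(\gamma))_{t\le T}$. Then $\sup_E|\operatorname{Cov}(1\{Z\in E\},h(G))|\to0$, where $E$ ranges over Borel sets.*

*Proof.* We use the local limit theorem for densities (Statulevičius, 1965). It implies that standardized sums of independent mean-zero variables, with uniformly bounded densities and third absolute moments, converge to the normal law in total variation.

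Fix $\eta\in(0,1)$. Write $Z=Z^{(1)}+Z^{(2)}$ and $G=G^{(1)}+G^{(2)}$, where the first parts contain the first $\lceil\eta K\rceil$ outcomes. Replacing $G$ by $G^{(2)}$ changes the covariance by $O(\sqrt\eta)$. By independence, the resulting covariance equals $\operatorname{Cov}(f(Z^{(2)}),h(G^{(2)}))$, where $f(y)=P(y+Z^{(1)}\in E)$.

Apply the local limit theorem to the $NT$ independent coordinates of $Z^{(1)}$. Uniformly in $E$ and $y$, the function $f$ is then within $o(1)$ of a function bounded by one with Lipschitz constant $C\eta^{-1/2}$.

The summands of $Z^{(2)}$ are odd functions of the errors and those of $G^{(2)}$ are even, so the two vectors are uncorrelated. By Lyapunov's theorem, every subsequential limit of the pair is Gaussian with independent blocks. Weak convergence is uniform over bounded Lipschitz classes, so the covariance tends to zero. Let $\eta\to0$. ∎

### A.3 A skewed error law

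**Lemma 4.** *For $q\in[1,\infty)\setminus\{2\}$, there is a bounded, mean-zero law with bounded density whose i.i.d. draws $\varepsilon_1,\dots,\varepsilon_T$ satisfy $E[\operatorname{sign}(\dot\varepsilon_1)|\dot\varepsilon_1|^{q-1}]>0$.*

*Proof.* For standard exponential draws, $\dot\varepsilon_1$ equals their sum times the independent variable $X=D-1/T$, where $D\sim\mathrm{Beta}(1,T-1)$. The density $f$ of $X$ is strictly decreasing on its support $[-1/T,1-1/T]$. So $w(y)=f(y)-f(-y)$ is negative on $(0,1/T)$ and positive on $(1/T,1-1/T)$. Also $\int_0^\infty yw(y)\,dy=EX=0$. Therefore
$$E[\operatorname{sign}(X)|X|^{q-1}]=\int_0^\infty y\,\big(y^{q-2}-T^{2-q}\big)\,w(y)\,dy$$
has the sign of $q-2$. It remains nonzero if we truncate the exponential law far enough in its tail. Center the truncated law, and reflect it if $q<2$. ∎

## B Proofs of main results

### B.1 Validity

*Proof of Proposition 1 and of the first claim in Theorem 1(i).* Let $\rho_K=\sqrt K\lambda+(K\lambda)^{-1/2}$. We may assume $K\lambda\ge1$, since otherwise the bound is trivial. For $q=2$ we have $G_t(\gamma)=x'W_tx$. By (2) and Lemma 1,
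$$\begin{aligned}\big|K^{-1/2}(S_T-S_t)-\{G_T(\gamma^\circ)-G_t(\gamma^\circ)\}\big|&\le C\big(\sqrt K|\hat\delta|^2+\zeta|\hat\delta|+\zeta|\hat\gamma-\gamma^\circ|\big)\\&\le C\zeta^3\rho_K.\end{aligned}\tag{5}$$
By Lemma 2(iii), ranking the $G_t(\gamma^\circ)$ gives a test of size exactly $\alpha_T$. That test agrees with ours unless some $|G_T(\gamma^\circ)-G_t(\gamma^\circ)|$ is at most $C\zeta^3\rho_K$. Hence, for every $L\ge1$,
$$|P(\hat p\le\alpha)-\alpha_T|\le P(\zeta>L)+C(L^3\rho_K+K^{-1/2}).$$
Taking $L=C\sqrt{\log K}$ proves the proposition. If $\rho_K\to0$, let $K\to\infty$ and then $L\to\infty$. ∎

*Proof of the first claim in Theorem 1(ii).* Lemma 1(i) gives $\sqrt K|\hat\delta|^2=o_p(1)$. By (4), Lemma 1(iii) and Lemma 2(i)–(ii),
$$K^{-1/2}(S_T-S_t)=G_T(\tilde\gamma)-G_t(\tilde\gamma)+o_p(1).$$
Fix $\eta>0$. Partition $\mathcal C$ into finitely many cells with representatives $\gamma^{(j)}$. Choose the cells so small that, for large $K$ and with probability at least $1-\eta$, no $G_t$ varies by more than $\eta$ within a cell. Let $E_j$ be the set of values of $Z$ for which $\tilde\gamma$ lies in cell $j$.

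Outside an event of probability $\eta+o(1)$, on $\{Z\in E_j\}$ we have
$$h^-(G(\gamma^{(j)}))\le1\{\hat p\le\alpha\}\le h^+(G(\gamma^{(j)})).$$
Here $h^\pm$ are Lipschitz functions with values in $[0,1]$. They equal the rejection indicator of the rank test applied to $G$ unless some $|G_T-G_t|\le4\eta$.

By Lemma 2(iii), $Eh^\pm(G(\gamma^{(j)}))=\alpha_T+O(\eta)+o(1)$, uniformly in $j$. Apply Lemma 3 to each $E_j$ and sum over $j$. This gives $P(\hat p\le\alpha)=\alpha_T+O(\eta)+o(1)$. Let $\eta\to0$. ∎

### B.2 Failure

All counterexamples have $r=1$, $\mu_{tk}=t^2$, $\phi_1=\phi_2=0$ and $\phi_i=-\Delta$ for $i\ge3$. Their error laws do not depend on $k$. The oracle weights put all mass on unit 2.

Write $m_t=\dot\mu_{tk}$, so that $A=B=T^{-1}\sum_tm_t^2$. The $m_t$ increase and $m_T+m_1=(T-1)(T-2)/3>0$. Hence
$$m_T>|m_t|\quad\text{for all }t<T.$$
Let $g=1-\gamma_2$ and $\psi_\gamma(s)=E|u_{tk}(\gamma)+s|^q$. Then $\delta=\Delta g$ and $\Psi_t=\psi_\gamma(\delta m_t)$. The event $\hat p=1/T$ occurs exactly when $S_T>S_t$ for all $t<T$.

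Suppose $u_{tk}(\gamma)$ is Gaussian with variance in $[1/2,4]$. Then $\psi_\gamma$ is even and convex, with $\psi_\gamma'(s)\ge c\min(s,1)$ for $s\ge0$. Integrating,
$$\Psi_T-\Psi_t\ge c\min(\delta^2,1),\qquad t<T,\tag{6}$$
where $c$ depends only on $T$ and $q$.

*Proof of the remaining claims in Theorem 1.* If the conditions in (i) fail, then along a subsequence one of the three cases below applies. If the condition in (ii) fails, Case 1 applies.

**Case 1: $\sqrt K\lambda\to\ell\in(0,\infty]$.** Take $N=3$ and Gaussian errors with standard deviations $1,R,1$, where $R\ge2$. Set $\Delta^2=\kappa R\lambda/A$. Then
$$J=\kappa\lambda\{Rg^2+1+R^2(1-g)^2+g^2\},\qquad 1-g^\circ=\frac{R+1}{R^2+R+1}\le\frac1R.$$
Thus $g^\circ\ge1/2$, and $u_{tk}(\gamma^\circ)$ has variance in $[\kappa,3\kappa]$. By Lemma 1(ii), $\hat g\to g^\circ$ in probability. By (6), with probability tending to one,
$$\sqrt K(\Psi_T-\Psi_t)\ge c\sqrt K\min(R\lambda,1)$$
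at the estimated weights, where $c$ does not depend on $R$.

If $\ell=\infty$, this term diverges while the $G_t$ in (4) are $O_p(1)$. So $P(\hat p=1/T)\to1$.

If $\ell<\infty$, then $\hat\delta\to0$ and $G_t(\hat\gamma,\hat\delta)=G_t(\gamma^\circ)+o_p(1)$. The variance of $G_t(\gamma^\circ)$ is bounded independently of $R$. Chebyshev's inequality gives $\liminf P(\hat p=1/T)\ge1-C/(R\ell)^2$, with $C$ depending only on $T$ and $q$. Take $R$ large.

**Case 2: $q\ne2$, $K\lambda\to\infty$ and $\lambda\to0$.** Take $N=3$. Give the treated unit the law in Lemma 4, and give both donors $N(0,\sigma_0^2)$ errors. For small $\sigma_0$, continuity gives $\psi_\gamma'(0)\ge c>0$ for all $\gamma\in\mathcal C$.

Set $\Delta=\sqrt\lambda$. Then $g^\circ=\kappa\sigma_0^2/(A+2\kappa\sigma_0^2)>0$, and $\hat g\to g^\circ$ in probability. By Lemma 2(ii),
$$\sqrt K(\Psi_T-\Psi_t)=\sqrt{K\lambda}\,\{\psi_{\hat\gamma}'(0)\,\hat g\,(m_T-m_t)+o_p(1)\}\to\infty .$$
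So $P(\hat p=1/T)\to1$ by (4).

**Case 3: $K\lambda\to\ell\in[0,\infty)$.** Take $N=n+2$ and $\Delta=h/\sqrt K$. Give unit 2 errors $N(0,R^2)$, and give units $3,\dots,N$ a common law, specified below, with variance $v_3$.

Let $Z_{i\cdot}\in\mathbb R^T$ be unit $i$'s row of $Z$. Let $e_i$ be the weights with all mass on unit $i$. Define
$$y_2=\dot Z_{1\cdot}-\dot Z_{2\cdot},\qquad y_i=\dot Z_{1\cdot}-\dot Z_{i\cdot}+hm\quad(i\ge3).$$
Multiplied by $KT$, the objective (1) is
$$(1-\lambda)\Big|\sum_i\gamma_iy_i\Big|^2+K\lambda T\,Q^{cat}(\gamma).$$
The coefficients of the quadratic $Q^{cat}$ converge in probability to those of $v$.

A vertex is the unique minimizer if the derivative toward every other vertex is positive. For the vertex $e_i$ with $i\ge3$, the limiting form of this condition is
$$\langle y_i,y_j-y_i\rangle>\ell(T-1)v_3\quad\text{for all donors }j\ne i.\tag{7}$$
When $\hat\gamma=e_i$, equation (4) and Lemma 2 show that $\hat p=1/T$ if, up to $o_p(1)$ terms,
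$$G_T(e_i)-G_t(e_i)+h\,\psi_{e_i}'(0)(m_T-m_t)>0\quad\text{for all }t<T.\tag{8}$$

The vector consisting of $Z$ and the $G_t(e_i)$, $i\ge3$, has a Gaussian limit. The inequalities (7) and (8) are strict. By the portmanteau theorem, it suffices to show that in this limit both hold for some $i$ with probability close to $1/2$. We use the index $i^*$ that maximizes $\langle m,Z_{i\cdot}\rangle$ over $i\ge3$.

*Step 1: (8) holds with probability close to one.* If $q\ne2$, take $n=1$ and give units 1 and 3 their laws from Case 2. Then $\psi_{e_3}'(0)>0$, and a large $h$ suffices.

If $q=2$, then $\psi'_{e_i}(0)=0$. Give the treated unit standard normal errors. Give units $i\ge3$ any law allowed by Assumption 2 with third moment $\chi>0$. Then
$$\operatorname{Cov}(G_t(e_i),Z_{is})=\chi\,(1\{s=t\}-1/T)^2,$$
and therefore
$$\operatorname{Cov}\big(G_T(e_i)-G_t(e_i),\langle m,Z_{i\cdot}\rangle\big)=\chi(1-2/T)(m_T-m_t)>0.$$
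The covariance with $\langle m,Z_{j\cdot}\rangle$ is zero for every other donor $j$. In the Gaussian limit we may thus write
$$G_T(e_i)-G_t(e_i)=c_t\langle m,Z_{i\cdot}\rangle+V_{it},\qquad c_t>0.$$
The $V_{it}$ are independent of $(\langle m,Z_{j\cdot}\rangle)_{j\ge3}$, and the law of $(V_{it})_t$ does not depend on $i$ or $n$. The quantity $\langle m,Z_{i^*\cdot}\rangle$ is a maximum of $n$ i.i.d. normal variables, so it diverges with $n$. A large $n$ therefore suffices, whatever $h$ is.

*Step 2: (7) holds with probability close to one half.* For $j\ge3$ with $j\ne i^*$, the left side of (7) is $h\langle m,Z_{i^*\cdot}-Z_{j\cdot}\rangle$ plus a term that does not involve $h$. The coefficient of $h$ is almost surely positive. For large $h$, these inequalities hold with probability close to one.

For $j=2$, the left side is $-\langle y_{i^*},\dot Z_{2\cdot}\rangle$ plus a term that does not involve unit 2. The row $Z_{2\cdot}$ is $N(0,R^2I)$. It is independent of $y_{i^*}$ and of all the other conditions, and $y_{i^*}\ne0$ almost surely. As $R\to\infty$, the conditional probability of this inequality tends to $1/2$.

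Choosing $n$, then $h$, then $R$ completes the proof. ∎

*Proof of Proposition 2.* We may assume $\nu_0\ge1/2$. Take $N=3$, standard normal errors and a small fixed $\Delta>0$. By (3), uniformly in $g\in[0,1]$,
$$\sqrt{Q^{avg}}\to\sqrt A\,\Delta g,\qquad \sqrt{Q^{cat}}\to\big\{A\Delta^2g^2+\kappa(1+(1-g)^2+g^2)\big\}^{1/2}$$
in probability. The heuristic therefore satisfies $\nu^4\le A\Delta^2/\kappa+o_p(1)$. For small $\Delta$, it is below $\nu_0$ with probability tending to one.

For $\nu\le\nu_0$, the derivative of the limiting combined objective at $g=0$ is at most
$$\sqrt A\,\Delta-(1-\nu_0)\sqrt{\kappa/2},$$
which is negative for small $\Delta$. Its second derivative is bounded uniformly in $\nu$. Hence $\hat g$ is bounded away from zero with probability tending to one. By (4) and (6), each $K^{-1/2}(S_T-S_t)$ diverges. ∎

### B.3 Power

*Proof of Theorem 2.* Lemma 1 applies to the pre-treatment fit, with $T_0\ge2$ in place of $T$. It gives a deterministic $\gamma^\circ$ with $\hat\gamma-\gamma^\circ=o_p(1)$, and it gives $\hat\delta=o_p(K^{-1/4})$.

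The residual equals its null value plus $a_t\theta_k$, where $a_t=1\{t=T\}-1/T$. The inner product of $\theta$ with the null residuals of any period is
$$O_p\big(|\theta|+|\theta|\sqrt K|\hat\delta|\big)=o_p(|\theta|^2+\sqrt K).$$
Let $D^\circ_{tk}$ be $D_{tk}$ computed from $u_{tk}(\gamma^\circ)$. The argument for (5) gives
$$\sum_kD_{Tk}=\sum_kD^\circ_{Tk}+\frac{(T-1)(T-2)}{T^2}|\theta|^2+o_p(|\theta|^2+\sqrt K).\tag{9}$$

The $D^\circ_{tk}$ have mean zero, are exchangeable over $t$, and are independent over $k$. Their moments are bounded. Their variances are at least $c$, because $D^\circ_{Tk}-D^\circ_{tk}=u_{Tk}^2-u_{tk}^2$ has variance bounded below, as in Lemma 2(iii). Put $\omega_K^2=\sum_k\operatorname{Var}D^\circ_{Tk}\asymp K$. Lyapunov's theorem gives $\sum_kD^\circ_{Tk}/\omega_K\Rightarrow N(0,1)$.

(i) Since $\theta$ has bounded entries and $|\theta|^2=O(\sqrt K)$,
$$K^{-1}\sum_k|\hat u_{tk}-u_{tk}(\gamma^\circ)|^4=o_p(1).$$
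Hölder's inequality, the law of large numbers and exchangeability then give $T^{-1}\sum_{t,k}D_{tk}^2=\omega_K^2+o_p(K)$. Combine this with (9).

(ii) The denominator of $z$ is $O_p(\sqrt K)$ for any $\theta$ with bounded entries. Apply (9).

(iii) In this case $\operatorname{Var}D^\circ_{Tk}$ is a constant depending only on $T$, times $(v_1+\sum_iv_i\gamma_i^{\circ2})^2$. By Lemma 1(ii), this is at most its value at any oracle weights. ∎
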